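# A Short Proof of the Complexity of Query Expressibility and Verification in Ontology-Based Data Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ontology-based data access, one wants to restate queries over the data sources in the vocabulary of an ontology. Lutz, Marti, and Sabellek determined the complexity of deciding whether this is possible (expressibility) and whether a given query achieves it (verification). For UCQs and GAV mappings, both problems are $\Pi^p_2$-complete in DL-Lite$^{\mathcal R}_{\mathsf{horn}}$. Between $\mathcal{EL}$ and $\mathcal{ELHI}$, they are coNExpTime-complete for rooted source queries and 2ExpTime-complete in general. We give a short proof of this classification. The upper bounds need neither infinitary rewritings nor tree automata. The lower bounds are direct reductions from quantified Boolean formulas, tilings, and alternating Turing machines. A small addition extends the $\mathcal{EL}$ lower bounds to source queries that are single CQs.

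## 1 Introduction

In ontology-based data access (OBDA), mappings translate source data into the vocabulary of an ontology, and users pose queries in that vocabulary (Poggi et al. 2008). The designer of such a system needs to know whether an existing source query $q_s$ survives the translation. The *expressibility problem* asks whether some target query returns the same answers as $q_s$ on every source database. The *verification problem* asks this for a given target query $q_t$.

Lutz, Marti, and Sabellek (2018), henceforth LMS, classified both problems for unions of conjunctive queries (UCQs) and global as view (GAV) mappings. Their proof applies the mappings backwards to infinitary rewritings. For $\mathcal{ELHI}$, it then uses pseudo tree-shaped ABoxes and two constructions of two-way alternating tree automata. Their lower bounds for $\mathcal{EL}$ modify the internals of the containment hardness proofs of Bienvenu et al. (2016).

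Our proof rests on three observations.

- That $q_t$ misses no answer can be tested on databases with at most $|q_s|$ facts. Both problems thereby reduce to the question whether a target query returns a wrong answer.
- If there is a wrong answer, there is one on a database glued together from small pieces at single constants. For rooted queries we truncate this database. For arbitrary queries we remember only its small subsets.
- An edge from $u$ to $v$ can store a bit as either $R(u,v,u)$ or $R(u,v,v)$. A conjunctive query (CQ) can then compare any two bits in a tree using one shared variable. Each $\mathcal{EL}$ lower bound becomes a short list of forbidden patterns.

Several ingredients have earlier sources. The canonical candidate for $q_t$ comes from rewriting with views (Nash, Segoufin, and Vianu 2010) and from LMS. Soundness and completeness are treated separately, for DL-Lite, by Cima (2017) and by Cima, Lenzerini, and Poggi (2019). Expansions and their finite abstractions are the classical tools for Datalog containment (Cosmadakis et al. 1988; Chaudhuri and Vardi 1997), and truncation for rooted queries is used by Bienvenu et al. and by LMS. Comparing bits through path lengths goes back at least to Björklund, Martens, and Schwentick (2008) and Lutz (2008); see also Benedikt et al. (2020). From LMS we also keep the outline of the $\Pi^p_2$-hardness proof and the use of an extra disjunct $B(x)$ in the $\mathcal{EL}$ reductions.

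We prove the following, using only textbook facts on query answering and the hardness of the three problems that we reduce from.

**Theorem 1.** *For GAV mappings, the UCQ-to-UCQ expressibility and verification problems are*

1. *$\Pi^p_2$-complete in DL-Lite$^{\mathcal R}_{\mathsf{horn}}$, and hard already for the empty ontology;*
2. *coNExpTime-complete in every description logic between $\mathcal{EL}$ and $\mathcal{ELHI}$ when source queries are rooted;*
3. *2ExpTime-complete in these logics for unrestricted source queries.*

*The same holds for the CQ-to-CQ problems with safe source queries.*

Safety is the usual requirement that variables occur in relational atoms. The lower bounds for source CQs in Points 2 and 3 were left open by LMS.

## 2 Preliminaries

*Databases and Queries.* A *schema* $\mathbf S$ is a finite set of relation names with arities, written in unary and not all zero. A *database* $D$ is a finite set of facts, and $\mathsf{adom}(D)$ is its set of constants. A *homomorphism* is a map on constants that preserves facts.

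A *CQ* has the form $q(\mathbf x)=\exists\mathbf y\,\varphi$, with $\varphi$ a conjunction of relational and equality atoms. A *match* in $D$ is a map from $\mathbf x\cup\mathbf y$ to $\mathsf{adom}(D)$ that satisfies $\varphi$, and the image of $\mathbf x$ is then an *answer*. A *UCQ* is a disjunction of CQs with the same answer variables. We write $\mathsf{ans}_q(D)$ for its set of answers. A UCQ is *rooted* if, in each of its CQs, every quantified variable is linked to an answer variable by a chain of relational atoms.

As in LMS, a variable need not occur in a relational atom. A CQ is *safe* if every variable does, after equated variables are identified. Its atoms then form its *canonical database*. Conversely, a pair $(D,\mathbf a)$ with $\mathbf a$ over $\mathsf{adom}(D)$ is read as a CQ by turning the constants into quantified variables and adding $\mathbf x=\mathbf a$.

*Ontology-Based Data Access.* A *role* is a role name $r$ or its inverse $r^-$, and $r^-(c,d)$ stands for $r(d,c)$. An $\mathcal{ELHI}$-ontology is a finite set of role inclusions $r\sqsubseteq s$ and concept inclusions (CIs) between concepts built from $\top$ and concept names using $\sqcap$ and $\exists r.C$. In $\mathcal{EL}$, there are no inverses and no role inclusions. A DL-Lite$^{\mathcal R}_{\mathsf{horn}}$-ontology consists of role inclusions, statements $r_1\sqcap\dots\sqcap r_k\sqsubseteq\bot$, and CIs $B_1\sqcap\dots\sqcap B_k\sqsubseteq B_0$ in which each $B_i$ is a concept name, $\top$, $\bot$, or $\exists r.\top$. We call this logic DL-Lite for short.

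An *ABox* is a database over concept and role names. We write $\mathcal A\models_{\mathcal O}q(\mathbf a)$ if $\mathbf a$ is over $\mathsf{adom}(\mathcal A)$ and, for every homomorphism $h$ from $\mathcal A$ to a model $\mathcal I$ of $\mathcal O$, the tuple $h(\mathbf a)$ is an answer to $q$ in $\mathcal I$. For our equality-free logics, this is the usual notion of a certain answer.

A *GAV mapping* $\varphi\to\psi$ has as its body a conjunction of relational atoms over $\mathbf S$. Its head is a single concept or role atom whose variables occur in the body. For a set $\mathbf M$ of mappings, the ABox $\mathbf M(D)$ consists of the images of the heads under all matches of the bodies in $D$. An *OBDA specification* is a triple $(\mathcal O,\mathbf M,\mathbf S)$ with $\mathbf M$ finite. For an $\mathbf S$-database $D$, put
$$\mathsf{cert}_q(D)=\{\mathbf a\mid \mathbf M(D)\models_{\mathcal O}q(\mathbf a)\}.$$

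**Definition 2.** Fix an OBDA specification and a source UCQ $q_s$ over $\mathbf S$. A target UCQ $q_t$ is *sound* if $\mathsf{cert}_{q_t}(D)\subseteq\mathsf{ans}_{q_s}(D)$ for all $\mathbf S$-databases $D$. It is *complete* if the converse inclusion always holds, and a *realization* if it is sound and complete. *Verification* asks whether a given $q_t$ is a realization, and *expressibility* asks whether a realization exists. In the CQ-to-CQ problems, $q_s$ and $q_t$ must be CQs.

A *counterexample* is a pair $(D,\mathbf a)$ with $\mathbf a\in\mathsf{cert}_{q_t}(D)\setminus\mathsf{ans}_{q_s}(D)$.

*Standard Facts.* We use three facts about query answering. For the first two, see Baader et al. (2017) and Bienvenu et al. (2016).

**(F1)** For every $\mathcal{ELHI}$-ontology $\mathcal O$ and ABox $\mathcal A$, possibly with facts $\top(c)$, there is a *universal model* $\mathcal U\supseteq\mathcal A$ of $\mathcal O$: every homomorphism from $\mathcal A$ to a model of $\mathcal O$ extends to $\mathcal U$.

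**(F2)** Using fresh concept names, an $\mathcal{ELHI}$-ontology can be put into *normal form* in polynomial time without changing certain answers. All CIs then have the form $A_1\sqcap\dots\sqcap A_k\sqsubseteq A$ with $k\ge0$, $A\sqsubseteq\exists r.B$, or $\exists r.B\sqsubseteq A$, where $B$ is a concept name or $\top$. For DL-Lite ontologies without $\bot$, only $B=\top$ is needed.

**(F3)** Deciding $\mathcal A\models_{\mathcal O}q(\mathbf a)$ for UCQs is in ExpTime for $\mathcal{ELHI}$ (Eiter et al. 2008) and in NP for DL-Lite (Calvanese et al. 2007; Artale et al. 2009).

We can remove $\bot$ from a DL-Lite ontology $\mathcal O$ as follows. Drop the statements $r_1\sqcap\dots\sqcap r_k\sqsubseteq\bot$ and read $\bot$ elsewhere as a fresh concept name. Call the result $\mathcal O^+$. Let $q_\bot$ be the disjunction of $\exists y\,\bot(y)$ and of $\exists yz\bigwedge_i r_i(y,z)$ for each dropped statement. The models of $\mathcal O$ are the models of $\mathcal O^+$ that falsify $q_\bot$. Hence $q$ under $\mathcal O$ has the same certain answers as $q\vee q_\bot$ under $\mathcal O^+$.

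Together with (F1), this gives *convexity* for all our logics: a certain answer to a UCQ is a certain answer to one of its CQs. Also, by definition, $\mathsf{ans}_q$ and $\mathsf{cert}_q$ are preserved under homomorphisms between source databases.

## 3 Characterizations

We first reduce both problems to soundness. A *seed* is a pair $(D,\mathbf a)$ such that $\mathbf a\in\mathsf{ans}_{q_s}(D)$ and $D$ has at most $|q_s|$ facts. Whenever $\mathbf a\in\mathsf{ans}_{q_s}(D)$, some subset of $D$ forms a seed with $\mathbf a$. To obtain it, keep the image of a match and, for each variable outside the relational atoms, one fact that contains its image.

**Theorem 3.** *Let $\mathcal O$ be formulated in $\mathcal{ELHI}$ or DL-Lite.*

1. *$q_t$ is complete iff $\mathbf a\in\mathsf{cert}_{q_t}(D)$ for every seed $(D,\mathbf a)$.*
2. *$q_s$ is expressible iff, for every seed $(D,\mathbf a)$, the tuple $\mathbf a$ is over $\mathsf{adom}(\mathbf M(D))$ and the CQ $(\mathbf M(D),\mathbf a)$ is sound.*

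*Proof.* Point 1 holds because $\mathsf{cert}_{q_t}$ is monotone.

For "if" in Point 2, take the disjunction of the CQs $(\mathbf M(D),\mathbf a)$ over all seeds, of which there are finitely many up to renaming. It is complete by Point 1 and sound by convexity.

For "only if", let $q_t$ be a realization and $(D,\mathbf a)$ a seed. Then $\mathbf M(D)\models_{\mathcal O}q_t(\mathbf a)$, so $\mathbf a$ is over $\mathsf{adom}(\mathbf M(D))$. Let $p=(\mathbf M(D),\mathbf a)$ and $\mathbf b\in\mathsf{cert}_p(D')$. Consider a homomorphism $h$ from $\mathbf M(D')$ to a model $\mathcal I$ of $\mathcal O$. Since $h(\mathbf b)$ is an answer to $p$, some homomorphism from $\mathbf M(D)$ to $\mathcal I$ sends $\mathbf a$ to $h(\mathbf b)$. So $h(\mathbf b)$ is an answer to $q_t$ in $\mathcal I$. Thus $\mathbf b\in\mathsf{cert}_{q_t}(D')=\mathsf{ans}_{q_s}(D')$. ∎

Seeds have polynomial size. Since heads are at most binary, $\mathbf M(D)$ can be computed in polynomial time with an NP oracle. To refute expressibility or completeness, one can therefore guess a seed and test the condition of Theorem 3, using (F3) for Point 1. Consequently, *it suffices to prove each upper bound in Theorem 1 for the problem of deciding soundness.* For the lower bounds we use the following immediate consequence.

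**Corollary 4.** *Suppose that $q_t$ is complete and equivalent to the CQ $(\mathbf M(D),\mathbf a)$ for some seed $(D,\mathbf a)$. Then $q_s$ is expressible iff $q_t$ is a realization iff $q_t$ is sound.*

If $q_s$ is an expressible safe CQ, its canonical database gives a seed $(D,\mathbf a)$ that maps homomorphically to all seeds. The CQ $(\mathbf M(D),\mathbf a)$ is then complete, and hence a realization. So the upper bounds carry over to the CQ-to-CQ problems.¹

We now analyze soundness. By Section 2, we may assume that $\mathcal O$ is an $\mathcal{ELHI}$-ontology in normal form, and we write $\models$ for $\models_{\mathcal O}$. Let $n$ be the total size of the specification, $q_s$, and $q_t$, and let $N=4n^3$. A *concept fact* is a fact $A(c)$ with $A$ a concept name from $\mathcal O$ or $\mathbf M$. The next lemma says that certain answers can be derived in small steps.

**Lemma 5.** *Let $\mathcal A=\mathbf M(D)$ and $\mathcal A\models q_t(\mathbf a)$. There are concept facts $\gamma_1,\dots,\gamma_{\ell-1}$ such that, with $\gamma_\ell=q_t(\mathbf a)$, the following holds. For each $i\le\ell$, there are sets $\mathcal A_i\subseteq\mathcal A$ and $\Lambda_i\subseteq\{\gamma_1,\dots,\gamma_{i-1}\}$ of at most $N$ facts each with $\mathcal A_i\cup\Lambda_i\models\gamma_i$. For $i<\ell$, the constant of $\gamma_i$ does not occur in $\Lambda_i$, and in the DL-Lite case $\Lambda_i=\emptyset$.*

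*Proof.* The case $\mathcal A=\emptyset$ is trivial. Otherwise, add new concept facts $A(c)$ with $c\in\mathsf{adom}(\mathcal A)$ one at a time, as long as one of the following applies:

- (i) $\mathcal O$ entails $A_1\sqcap\dots\sqcap A_k\sqsubseteq A$, and all $A_j(c)$ are present;
- (ii) $\mathcal O$ contains $\exists s.B\sqsubseteq A$ and entails $r\sqsubseteq s$, $r(c,d)\in\mathcal A$, and $B=\top$ or $B(d)$ is present.

Let $\gamma_1,\dots,\gamma_{\ell-1}$ be the added facts, in order, and let $\mathcal A^+$ be the resulting ABox. For each $\gamma_i$ we collect facts that entail it. Those in $\mathcal A$ form $\mathcal A_i$, and the others form $\Lambda_i$.

For $\gamma_i=A(c)$ with $i<\ell$, take one fact of $\mathcal A$ that contains $c$, and all concept facts of $\mathcal A$ about $c$. From each application of (ii) at $c$ up to step $i$, also take $r(c,d)$ and, unless $d=c$ or $B=\top$, take $B(d)$. These at most $3n+1$ facts suffice to repeat all steps at $c$ up to step $i$, so they entail $\gamma_i$.

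For $\gamma_\ell$, choose pairwise disjoint universal models $\mathcal U_c$ of $\mathcal O$ and $\{\top(c)\}\cup\{A(c)\mid A(c)\in\mathcal A^+\}$, one for each $c\in\mathsf{adom}(\mathcal A)$. By universality and (i), every concept name of $\mathcal O$ that holds at $c$ in $\mathcal U_c$ is asserted for $c$ in $\mathcal A^+$. Take the union of the $\mathcal U_c$, and add the edge $s(c,d)$ whenever $r(c,d)\in\mathcal A$ and $\mathcal O$ entails $r\sqsubseteq s$. The added edges could only violate a CI $\exists s.B\sqsubseteq A$, and (ii) excludes this. We thus have a model of $\mathcal O$ that contains $\mathcal A$, so some CQ of $q_t$ has a match in it with answer $\mathbf a$.

Let $C$ be the set of the at most $n$ constants $c$ such that this match meets $\mathcal U_c$. Collect all facts of $\mathcal A^+$ over $C$ and, for each $c\in C$, one fact of $\mathcal A$ that contains $c$. Consider a homomorphism from these at most $n^3+n$ facts to a model of $\mathcal O$. Its restriction to $C$ extends to every $\mathcal U_c$ with $c\in C$ and preserves the added edges within $C$. Composing with the match shows that the collected facts entail $q_t(\mathbf a)$. ∎

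We next move these steps to the source side. A *goal* is either a concept fact or an expression $q_t(\mathbf a)$. A *rule* is a triple $(E,\Lambda,\gamma)$ such that

- $E$ is an $\mathbf S$-database with at most $nN$ facts, and $\Lambda$ is a set of at most $N$ concept facts;
- $\gamma$ is a goal with $\mathbf M(E)\cup\Lambda\models\gamma$;
- if $\gamma$ is a goal of the first kind, then its constant does not occur in $\Lambda$.

*Expansions* are defined inductively. If $(E,\Lambda,\gamma)$ is a rule and $X_\lambda$ is an expansion of $\lambda$ for each $\lambda\in\Lambda$, then
$$E\cup\bigcup_{\lambda\in\Lambda}X_\lambda$$
is an expansion of $\gamma$. The base case is $\Lambda=\emptyset$. In every union of this form, the constants of each $X_\lambda$ other than that of $\lambda$ are first renamed to fresh ones.

**Theorem 6.** *$q_t$ is unsound iff $\mathbf a\notin\mathsf{ans}_{q_s}(X)$ for some tuple $\mathbf a$ and some expansion $X$ of $q_t(\mathbf a)$. Every such pair $(X,\mathbf a)$ is a counterexample.*

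*Proof.* By induction, $\mathbf M(X)\models\gamma$ for every expansion $X$ of $\gamma$. This gives "if" and the last sentence.

For "only if", let $(D,\mathbf a)$ be a counterexample and apply Lemma 5. Each fact of $\mathcal A_i$ is produced by at most $n$ facts of $D$, so there are rules $(E_i,\Lambda_i,\gamma_i)$ with $E_i\subseteq D$. By induction on $i$, these rules yield an expansion of $\gamma_i$ with a homomorphism to $D$ that fixes the constants of $\gamma_i$. The homomorphism just undoes the renamings. For $i=\ell$, we obtain an expansion $X$ of $q_t(\mathbf a)$, and $\mathbf a\notin\mathsf{ans}_{q_s}(D)$ implies $\mathbf a\notin\mathsf{ans}_{q_s}(X)$. ∎

---

¹ LMS state the coincidence of CQ- and UCQ-expressibility for all source CQs, but it requires safety. Take $\mathbf S=\{A,B\}$, $q_s(x)=\exists y\,A(y)$, the CI $B\sqsubseteq\exists r.C$, and the mappings $A(x)\to C(x)$, $A(y)\wedge B(x)\to C'(x)$, and $B(x)\to B(x)$. Then $C(x)\vee C'(x)$ is a realization. A CQ that is correct on $\{A(a)\}$ and on $\{A(a),B(b)\}$ has no relational atoms other than $C$-atoms, and none of them constrains $x$. It thus wrongly returns $b$ on $\{B(b)\}$.

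## 4 Expressibility and Verification in DL-Lite

**Theorem 7.** *In DL-Lite$^{\mathcal R}_{\mathsf{horn}}$ with GAV mappings, UCQ-to-UCQ expressibility and verification are in $\Pi^p_2$.*

*Proof.* Let $(D,\mathbf a)$ be a counterexample. In Lemma 5 we have $\Lambda_i=\emptyset$ for $i<\ell$. So $\mathcal A_\ell$ and the sets $\mathcal A_i$ with $\gamma_i\in\Lambda_\ell$ together entail $q_t(\mathbf a)$. They are produced by at most $n(N+N^2)$ facts of $D$, which again form a counterexample with $\mathbf a$. We can guess such a counterexample and check it with an NP oracle by (F3). Hence soundness is in $\Pi^p_2$. ∎

**Theorem 8.** *With GAV mappings and the empty ontology, expressibility and verification are $\Pi^p_2$-hard for safe source CQs, with CQs or UCQs as target queries.*

*Proof.* We reduce from the $\Pi^p_2$-complete problem of deciding the truth of $\Phi=\forall x_1\dots x_k\,\exists\mathbf y\,\psi$, with $k\ge1$ and $\psi$ in 3CNF (Wrathall 1976). Let $\mathbf z_j$ list the three variables of the $j$-th clause, and put
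$$\theta=Z(u,v)\wedge\bigwedge_iP_i(x_i)\wedge\bigwedge_jC_j(\mathbf z_j).$$
Read $u$ as false and $v$ as true. Let $\tau(u,v)$ be the conjunction of $Z(u,v)$ and all atoms $C_j(\mathbf w)$ such that $\mathbf w\in\{u,v\}^3$ satisfies the $j$-th clause. For $1\le i\le k$, take the mappings
$$\theta\to r_i(u,v),\qquad\tau\wedge P_i(u)\to r_i(u,v),\qquad\tau\wedge P_i(v)\to r_i(u,v).$$
Let $q_s$ and $q_t$ be the existential closures of $\theta$ and of $\bigwedge_ir_i(u,v)$. Clearly $q_t$ is complete. Every body contains $Z(u,v)$, which is the only $Z$-atom of $\theta$, so $\mathbf M(\theta)=\{r_i(u,v)\mid i\le k\}$. By Corollary 4, it remains to show that $q_t$ is sound iff $\Phi$ is true.

Let $\Phi$ be true and $r_i(a,b)\in\mathbf M(D)$ for all $i$. If one of these facts comes from the body $\theta$, then $q_s$ holds in $D$. Otherwise $D$ contains $\tau(a,b)$ and, for each $i$, one of $P_i(a)$ and $P_i(b)$. This gives truth values for the $x_i$. Extend them to an assignment that satisfies $\psi$. Writing $a$ for false and $b$ for true yields a match of $q_s$.

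Let $\Phi$ be false, witnessed by values $b_1,\dots,b_k\in\{0,1\}$. On the database $\tau(0,1)\cup\{P_i(b_i)\mid i\le k\}$, the query $q_t$ is certain. But $q_s$ is false, since a match would extend these values to an assignment that satisfies $\psi$. ∎

## 5 Expressibility and Verification in $\mathcal{ELHI}$: Upper Bound for Rooted Queries

**Theorem 9.** *In $\mathcal{ELHI}$ with GAV mappings, UCQ-to-UCQ expressibility and verification are in coNExpTime for rooted source queries.*

*Proof.* We show that an unsound $q_t$ has a counterexample of exponential size. Take $X$ and $\mathbf a$ as in Theorem 6. The expansion $X$ is built from a tree of rules with outdegree at most $N$. Define the *level* of a constant as the depth of the topmost rule in which it occurs. The constants in $\mathbf a$ have level $0$.

Consider a rule at depth $k\ge1$. Its goal constant occurs in the set $\Lambda$ of the parent rule, so it has level $k-1$ by the last condition on rules. Its other constants are fresh and have level $k$. Hence the levels of the constants in any one fact differ by at most one.

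Obtain $X'$ by merging all constants of level at least $n$ into one constant $*$ of level $n$. Rules at depth greater than $n$ now contribute only facts $P(*,\dots,*)$, so $X'$ has exponential size. As $X'$ is a homomorphic image of $X$, we have $\mathbf a\in\mathsf{cert}_{q_t}(X')$. As $q_s$ is rooted, a match in $X'$ with answer $\mathbf a$ would use only levels below $n$ and so be a match in $X$. Thus $(X',\mathbf a)$ is a counterexample.

A guessed pair $(X',\mathbf a)$ of exponential size can be checked in exponential time. Evaluate $q_s$ and compute $\mathbf M(X')$ by brute force. Using (F3), repeatedly add every concept fact that is entailed by some set of at most $2N$ present facts. Finally test whether such a set entails $q_t(\mathbf a)$. By Lemma 5, this decides whether $\mathbf a\in\mathsf{cert}_{q_t}(X')$. ∎

## 6 Expressibility and Verification in $\mathcal{ELHI}$: Upper Bound for Unrestricted Queries

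An arbitrary source query can match anywhere in an expansion, but it sees at most $n$ facts at a time.

**Theorem 10.** *In $\mathcal{ELHI}$ with GAV mappings, UCQ-to-UCQ expressibility and verification are in 2ExpTime.*

*Proof.* For databases $X,Y$ and a set $C$ of constants, write $X\equiv_CY$ if every set of at most $n$ facts of either database has a homomorphism to the other that fixes the constants from $C$. This is an equivalence relation with two properties.

- (a) If $X\equiv_CY$ and $\mathbf a$ is over $C$, then $\mathbf a\in\mathsf{ans}_{q_s}(X)$ iff $\mathbf a\in\mathsf{ans}_{q_s}(Y)$. Indeed, every answer is witnessed by a seed.
- (b) Let $(E,\Lambda,\gamma)$ be a rule with set of constants $C$, and let $X_\lambda\equiv_{\{d\}}Y_\lambda$ for each $\lambda=B(d)\in\Lambda$. Then $E\cup\bigcup X_\lambda\equiv_CE\cup\bigcup Y_\lambda$. Indeed, given at most $n$ facts, map the part in each $X_\lambda$ to $Y_\lambda$ and fix $C$. These maps are compatible because $X_\lambda$ shares only $d$ with the rest. The other direction is symmetric.

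The *summary* of $X$ at $c$ is the union of one copy of each isomorphism type of subsets of $X$ with at most $n$ facts. Here isomorphisms fix $c$, and the copies are disjoint except for $c$. The summary maps homomorphically to $X$ and contains a copy of each small subset of $X$, so it is $\equiv_{\{c\}}$-equivalent to $X$. There are at most $K=2^{\mathrm{poly}(n)}$ isomorphism types. Up to renaming, there are thus at most $2^K$ summaries, each with at most $nK$ facts.

We now generate expansions, but summarize after each step. Working up to renaming, compute the least set $\mathcal P$ with the following closure property:

> if $(E,\Lambda,A(c))$ is a rule whose goal is a concept fact, and $(\lambda,Y_\lambda)\in\mathcal P$ for all $\lambda\in\Lambda$, then $(A(c),Y)\in\mathcal P$, where $Y$ is the summary of $E\cup\bigcup Y_\lambda$ at $c$.

By induction using (b), the expansions of $A(c)$ and the databases $Y$ with $(A(c),Y)\in\mathcal P$ represent the same $\equiv_{\{c\}}$-classes. By Theorem 6, (a), and (b), the query $q_t$ is therefore unsound iff there are a rule $(E,\Lambda,q_t(\mathbf a))$ and pairs $(\lambda,Y_\lambda)\in\mathcal P$, $\lambda\in\Lambda$, with $\mathbf a\notin\mathsf{ans}_{q_s}(E\cup\bigcup Y_\lambda)$.

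Rules have polynomial size, so by (F3) they can be listed up to renaming in exponential time. The set $\mathcal P$ stabilizes after at most $n2^K$ rounds. Each round, like the final test, tries at most $(n2^K)^N$ choices per rule and spends exponential time on each. The total time is doubly exponential. ∎

## 7 Expressibility and Verification in $\mathcal{EL}$: Lower Bounds

**Theorem 11.** *In $\mathcal{EL}$ with GAV mappings, expressibility and verification are*

1. *coNExpTime-hard for rooted source UCQs;*
2. *2ExpTime-hard for unrestricted source UCQs.*

*Both bounds hold already for safe source CQs (rooted in Point 1), with CQs or UCQs as target queries.*

In both reductions, the ontology recognizes a tree and the source query looks for errors in it. We start with a notation for errors.

*Patterns.* The source schema has a ternary relation $R$ and unary relations called *labels*. The fact $R(u,v,u)$ is a *0-edge* from $u$ to $v$, and $R(u,v,v)$ is a *1-edge*. In both cases, $u$ is a *parent* of $v$. A *tree* is a database obtained from a finite directed tree with labeled nodes by giving one bit to each edge. Edges to siblings may have the same bit.

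For a word $w\in\{0,1\}^*$ and a label $t$, say that $\langle w\rangle t$ *holds at* $u$ if some path of edges starts at $u$, spells $w$, and ends in a constant labeled $t$. A *pattern* is a nonempty conjunction of such expressions in which the words may also contain *bit variables*. It holds at $u$ if it does so under some substitution of bits for these variables.

**Lemma 12.** *From a pattern $\pi$, one can construct in polynomial time a safe rooted CQ $q_\pi(x)$ without equality atoms such that*

1. *in every database, if $\pi$ holds at $u$ and $u$ has a parent, then $u$ is an answer to $q_\pi$;*
2. *in every tree, if $u$ is an answer to $q_\pi$, then $\pi$ holds at $u$.*

*Proof.* Reserve one query variable $z_\xi$ for each bit variable $\xi$. For each conjunct $\langle w_1\cdots w_k\rangle t$, let $x_0=x$, take fresh variables $x_1,\dots,x_k$, and include the atoms
$$R(x_0,x_1,y_1),\ \dots,\ R(x_{k-1},x_k,y_k),\ t(x_k).$$
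If $w_i=0$, then $y_i$ is $x_{i-1}$. If $w_i=1$, then $y_i$ is $x_i$. If $w_i$ is a bit variable $\xi$, then $y_i$ is fresh and we add a path of length $i$ from $z_\xi$ to $y_i$. This path consists of atoms $R(v_{j-1},v_j,v'_j)$ for $1\le j\le i$, where $v_0=z_\xi$, $v_i=y_i$, and all other variables are fresh.

For Point 1, map the $x_i$ and $y_i$ along the paths that witness $\pi$. If $\xi=1$, map $z_\xi$ to $u$, which is $i$ edges above the image of $x_i$. If $\xi=0$, map $z_\xi$ to a parent of $u$, which is $i$ edges above the image of $x_{i-1}$.

For Point 2, take a match $h$ with $h(x)=u$. Each atom $R(x_{i-1},x_i,y_i)$ is mapped to an edge, say with bit $b$. If $w_i$ is a bit, then $b=w_i$. If $w_i=\xi$, then $h(y_i)$ has depth $\mathrm{depth}(u)+i-1+b$, and so
$$\mathrm{depth}(h(z_\xi))=\mathrm{depth}(u)-1+b.$$
Thus all occurrences of $\xi$ receive the same bit. ∎

Patterns can refer to consecutive numbers. Identify $\{0,1\}^k$ with $\mathbb Z_{2^k}$. The pairs $(j,j+1)$ are exactly the instances of the $k+1$ pairs of words in
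$$\mathsf{Succ}_k=\{(1^k,0^k)\}\cup\{(\xi_1\cdots\xi_{i-1}01^{k-i},\ \xi_1\cdots\xi_{i-1}10^{k-i})\mid1\le i\le k\}.$$

*The Common Part of the Reductions.* Each reduction specifies a number $\ell\ge1$, a set $T$ of labels, a set $\Pi$ of patterns, and a few CIs. There are four further labels $\mathsf{Init},\mathsf{Ex},\mathsf{Un},\mathsf{Acc}$. Let $\mathbf M_0$ consist of the mappings
$$R(x,y,x)\to r_0(x,y),\qquad R(x,y,y)\to r_1(x,y),\qquad R(y,x,y)\wedge\mathsf{Init}(x)\to\mathsf{Start}(x),$$
$$t(x)\to L_0(x)\quad(t\in T),\qquad K(x)\to K(x)\quad(K\in\{\mathsf{Ex},\mathsf{Un},\mathsf{Acc}\}).$$
The ontology always contains
$$\exists r_0.L_i\sqcap\exists r_1.L_i\sqsubseteq L_{i+1}\qquad(0\le i<\ell).$$
All CIs will have a concept name on the right, so they act as Datalog rules. Whenever $L_\ell(u)$ is derived, we can fix a function $f_u:\{0,1\}^\ell\to T$ such that $\langle w\rangle f_u(w)$ holds at $u$ for all $w$.

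A special concept name $G$ will occur only on the right of CIs. With a fresh unary source relation $B$, put
$$q(x)=B(x)\vee\bigvee_{\pi\in\Pi}q_\pi(x).$$
Let $\mathbf M$ extend $\mathbf M_0$ by the mapping $\varphi\to G(x)$ for each CQ $\exists\mathbf y\,\varphi$ of $q$. Then $G(a)$ is derived from $\mathbf M(D)$ iff $a\in\mathsf{ans}_q(D)$ or $G(a)$ is derived from $\mathbf M_0(D)$.

For Point 1, let $q_s=q(x)$ and $q_t=G(x)$. For Point 2, let $q_s=\exists x\,q(x)$ and $q_t=\exists x\,G(x)$. In both cases $q_t$ is complete and $\mathbf M(\{B(a)\})=\{G(a)\}$, so Corollary 4 applies. It remains to show that $q_t$ is unsound iff the instance that we reduce from is positive. For Point 2, this suffices because 2ExpTime is closed under complement.

*Proof of Point 1.* The following tiling problem is NExpTime-hard (Börger, Grädel, and Gurevich 1997). The input is a finite set $T$, relations $H,V\subseteq T^2$, and tiles $t_0,\dots,t_{m-1}\in T$. The question is whether some $f:\mathbb Z_{2^m}^2\to T$ satisfies $f(i,0)=t_i$ for $i<m$, as well as $(f(i,j),f(i+1,j))\in H$ and $(f(i,j),f(i,j+1))\in V$ for all $i,j$.

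Let $\ell=2m$ and add the CI $\mathsf{Start}\sqcap L_\ell\sqsubseteq G$. Let $\eta$ be a word of $m$ new bit variables, and let $(w,w')$ range over $\mathsf{Succ}_m$. The patterns are

- $\langle i\,0^m\rangle t$ for $i<m$, written with $m$ bits, and $t\in T\setminus\{t_i\}$;
- $\langle w\eta\rangle t\wedge\langle w'\eta\rangle t'$ for $(t,t')\in T^2\setminus H$;
- $\langle\eta w\rangle t\wedge\langle\eta w'\rangle t'$ for $(t,t')\in T^2\setminus V$.

Given a tiling, write it on the leaves of the complete binary tree of depth $\ell$. Label the root $a$ with $\mathsf{Init}$ and give it a parent by a 0-edge. Then $G(a)$ is derived and no pattern holds anywhere. By Lemma 12, $q$ has no answer, so $q_t$ is unsound.

Conversely, let $(D,a)$ be a counterexample. Then $G(a)$ is derived from $\mathbf M_0(D)$, so $a$ has a parent and $f_a$ is defined. By Lemma 12, no pattern holds at $a$. Hence $f_a$ is a tiling. ∎

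*Proof of Point 2.* Alternating exponential space equals 2ExpTime (Chandra, Kozen, and Stockmeyer 1981), and an input word can be stored in the states of a machine. It is thus 2ExpTime-hard to decide, given an alternating Turing machine and $\ell\ge2$ in unary, whether the machine accepts when started on a blank cyclic tape with $2^\ell$ cells.

States are existential, universal, accepting, or rejecting. A configuration of the first two kinds has a 0-successor and a 1-successor. The *winning* configurations form the least set that contains the accepting ones, the existential ones with a winning successor, and the universal ones with both successors winning. The machine accepts if its initial configuration is winning.

Let $T$ consist of the tape symbols and the pairs of a state and a tape symbol. Configurations are then functions $f:\mathbb Z_{2^\ell}\to T$. The initial one has a pair $t_0$ in cell $0$ and the blank symbol $\sqcup$ elsewhere. Cell $j$ of the $b$-successor of $f$ contains $\delta_b(f(j-1),f(j),f(j+1))$, for functions $\delta_0,\delta_1:T^3\to T$ that can be read off the machine. Add the CIs
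$$L_\ell\sqcap\mathsf{Acc}\sqsubseteq W,\qquad L_\ell\sqcap\mathsf{Ex}\sqcap\exists r_b.W\sqsubseteq W\quad(b=0,1),$$
$$L_\ell\sqcap\mathsf{Un}\sqcap\exists r_0.W\sqcap\exists r_1.W\sqsubseteq W,\qquad\mathsf{Start}\sqcap W\sqsubseteq G.$$

Let $(\alpha_1,\alpha_2,\alpha_3)$ range over the triples $(w0,w1,w'0)$ and $(w1,w'0,w'1)$ with $(w,w')\in\mathsf{Succ}_{\ell-1}$. Their instances are exactly the triples $(j-1,j,j+1)$. With $t,t_1,t_2,t_3$ ranging over $T$, there are three groups of patterns.

- *Wrong start:* $\langle\varepsilon\rangle\mathsf{Init}\wedge\langle0^\ell\rangle t$ for $t\ne t_0$, and $\langle\varepsilon\rangle\mathsf{Init}\wedge\langle\xi_1\cdots\xi_{i-1}1\xi_{i+1}\cdots\xi_\ell\rangle t$ for $t\ne\sqcup$ and $1\le i\le\ell$.
- *Wrong kind:* $\langle\varepsilon\rangle K\wedge\langle\xi_1\cdots\xi_\ell\rangle t$ for $K\in\{\mathsf{Ex},\mathsf{Un},\mathsf{Acc}\}$ and $t$ a pair whose state is not of kind $K$.
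- *Wrong step:* $\langle\alpha_1\rangle t_1\wedge\langle\alpha_2\rangle t_2\wedge\langle\alpha_3\rangle t_3\wedge\langle b\alpha_2\rangle t$ for $b\in\{0,1\}$ and $t\ne\delta_b(t_1,t_2,t_3)$.

Suppose that the machine accepts. Take a finite accepting computation tree, with $b$-edges leading to $b$-successors. Label each node with its kind, and make it also the root of a complete binary tree of depth $\ell$ whose leaves spell its configuration. Label the initial node with $\mathsf{Init}$ and give it a parent by a 0-edge. Then $G$ is derived at the initial node.

Each label from $T$ lies exactly $\ell$ edges below the node of its configuration. So, for $|w|=\ell$ and $t\in T$, the expression $\langle w\rangle t$ holds only at configuration nodes, where it says that cell $w$ contains $t$. At such a node, $\langle bw\rangle t$ implies that cell $w$ of the $b$-successor contains $t$. Hence no pattern holds anywhere. By Lemma 12, $q_s$ is false, so $q_t$ is unsound.

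Conversely, let $D$ be a counterexample. Then some $G(a)$ is derived from $\mathbf M_0(D)$, and by Lemma 12 no pattern holds at any constant that has a parent. We show by induction on the derivation of $W(u)$:

> if $u$ has a parent and $f_u$ is a configuration, then $f_u$ is winning.

The CI that derives $W(u)$ uses a label $K$ at $u$. By the second group of patterns, $f_u$ is of kind $K$. If the CI uses a fact $r_b(u,v)$, then $v$ has a parent and $W(v)$ was derived earlier, so $f_v$ is defined. By the third group, $f_v$ is the $b$-successor of $f_u$, and it is winning by induction. Thus $f_u$ is winning.

Finally, $\mathsf{Start}(a)$ and $W(a)$ are derived, so $a$ has a parent and is labeled $\mathsf{Init}$. By the first group, $f_a$ is the initial configuration. Hence the machine accepts. ∎

This completes the proof of the classification of LMS. The extension to source CQs uses a dummy constant on which all unused disjuncts can be matched, a familiar device (cf. Gottlob and Papadimitriou 2003).

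*From UCQs to CQs.* Let $\Pi=\{\pi_1,\dots,\pi_k\}$. With a new source relation $S$ and quantified variables renamed apart, replace $q$ by the safe rooted CQ
$$q'(x)=\exists z_1\dots z_k\ S(x,z_1,\dots,z_k)\wedge\bigwedge_jq_{\pi_j}(z_j),$$
both in $q_s$ and in the mappings with head $G$. Let $\sigma(x,z)$ consist of $R(z,z,z)$, the atoms $t(z)$ for all labels $t$, and the $k$ atoms $S(x,z,\dots,z,x,z,\dots,z)$ with $x$ in exactly one of the last $k$ positions. Add $\sigma(x,z)$, with $z$ fresh, to every body in $\mathbf M_0$.

The query $q_t$ is still complete. The canonical database of $q'$ has one $S$-fact and no fact of the form $R(z,z,z)$. Its image under the mappings is therefore $\{G(x)\}$, and Corollary 4 applies again.

For a positive instance, take the tree constructed above and add $\sigma(u,*)$ for all its nodes $u$, where $*$ is a new constant. Then $G$ is still derived. A match of $q'$ would send some $z_j$ to a node of the tree. Since $q_{\pi_j}$ is connected and only $S$-facts link the tree to $*$, it would match $q_{\pi_j}$ inside the tree, which is impossible. So $q_t$ is unsound.

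For the converse, the arguments above inspect patterns only at constants $u$ for which $L_\ell(u)$ is derived. Such a $u$ has an outgoing $r_0$-fact, so $D$ now contains $\sigma(u,c)$ for some $c$. If $u$ is an answer to some $q_{\pi_j}$, then it is an answer to $q'$, because all other $q_{\pi_i}$ can be mapped entirely to $c$. The arguments thus apply unchanged. ∎

Theorems 7–11 together prove Theorem 1.

## 8 Conclusion

All three upper bounds follow from the small derivation steps of Lemma 5. In DL-Lite, two layers of steps suffice. A rooted source query sees only the first $n$ layers, and an arbitrary source query sees only $n$ facts at a time. Both lower bounds for $\mathcal{EL}$ follow from Lemma 12. For UCQs they use source relations of arity at most three, while our extension to CQs uses one relation whose arity grows with the input.
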